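\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Or}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gen}{{\rm Gen}}
\newcommand{\Param}{{\rm Param}}
\newcommand{\Enc}{{\rm Enc}}
\newcommand{\Dec}{{\rm Dec}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\polylog}{{\rm polylog}}
\newcommand{\negl}{{\rm negl}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\pointer}[1]{{\small\textcolor{gray}{(#1)}}}

\title{On the Space Cost of Privacy and Adaptivity:\\ A Short Proof by Coupling}
\author{Claude}
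\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two space lower bounds of Dinur, Stemmer, Woodruff, and Zhou (Eurocrypt 2023), under the same cryptographic assumptions:
\begin{enumerate}
\item There is a problem that can be solved in space $\polylog(d)$, but for which efficient differentially private algorithms need space $\tilde\Omega(\sqrt d)$.
\item An efficient mechanism for $k$ adaptive statistical queries needs as much space as $\Omega(\sqrt k)$ samples occupy, even if it starts out knowing the distribution.
\end{enumerate}
Both rest on the fact that $s$ bits of leakage about many $\lambda$-bit keys compromise only $O(s/\lambda)$ of them. The original proof of this fact decomposes the keys into dense sources and then extracts from each source. We replace it with one explicit coupling of two copies of the keys, whose analysis takes about a page.
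\end{abstract}

\section{Introduction}

A small summary of many independent random objects often behaves as if it recorded a few of them and ignored the rest. This principle underlies lifting theorems in communication complexity~\cite{GLMWZ,KMR,GPW} and pre-sampling in cryptography~\cite{Unruh,CDGS}. It is usually established by cutting the conditional distribution of the objects into pieces, each fixed on a few coordinates and of high min-entropy on every set of the others.

Dinur, Stemmer, Woodruff, and Zhou~\cite{DSWZ} used such a decomposition to prove space lower bounds for {\em differential privacy} and {\em adaptive data analysis}. We prove their theorems without it. We first recall the two settings.

\subsection{Differential privacy}

\begin{definition}[\cite{DMNS}]
Two datasets are {\em neighbors} if they differ in at most one entry. An algorithm $\A$ is {\em $(\eps,\delta)$-differentially private} if $\Pr[\A(D)\in O]\le e^\eps\Pr[\A(D')\in O]+\delta$ for all neighbors $D,D'$ and all sets $O$ of outputs.
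\end{definition}

The algorithms considered here have two phases. First $\A_1$ compresses the dataset to an $s$-bit string $z$. Then a query arrives, and $\A_2$ approximates its value on the dataset from $z$ alone. We call $s$ the {\em space} of $\A=(\A_1,\A_2)$. Only the answer has to be private.

\begin{question}
How much can the requirement of privacy increase $s$?
\end{question}

\subsubsection{Our results for differential privacy}

We give a new proof of the main theorem of~\cite{DSWZ}, which shows that the increase can be exponential.

\begin{theorem}[{\cite[Theorem 1.4]{DSWZ}}, informal]\label{thm:main}
Assume that sub-exponentially secure symmetric-key encryption exists. There is a problem with data points of $\polylog(d)$ bits and queries of $\poly(d)$ bits such that:
\begin{enumerate}
\item Without privacy, space $\polylog(d)$ suffices. \pointer{Lemma~\ref{lem:upper}}
\item With privacy, $\tilde O(\sqrt d)$ samples and space suffice. \pointer{Lemma~\ref{lem:upper}}
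\item Every efficient private algorithm needs space $\tilde\Omega(\sqrt d)$, whatever polynomial number of samples it takes. Computational privacy is enough for this conclusion. \pointer{Corollary~\ref{cor:dp}}
\end{enumerate}
\end{theorem}

\subsection{Adaptive data analysis}

In adaptive data analysis (ADA)~\cite{DFHPRR}, a mechanism estimates the means of $k$ bounded functions under a distribution, and each function may depend on the earlier estimates. Efficient mechanisms need $\Omega(\sqrt k)$ samples~\cite{HU,SU}. One may ask whether it helps to replace the sample by an arbitrary summary of the distribution of the same length.

\subsubsection{Our results for adaptive data analysis}

The second theorem of~\cite{DSWZ} says that it does not, and our proof covers this theorem as well.

\begin{theorem}[{\cite[Theorem 4.1]{DSWZ}}, informal]
Assume that secure symmetric-key encryption exists. Over a domain of $O(\lambda+\log k)$-bit elements, every efficient mechanism that answers $k$ adaptive queries to within $1/10$ needs a summary of $\Omega(\lambda\sqrt k)$ bits. \pointer{Theorem~\ref{thm:ada}}
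\end{theorem}

\subsection{Our techniques}

The hard problems, the encryption scheme, and the plan of the reductions are those of~\cite{DSWZ}. The analysis is different. Beyond elementary inequalities, our lower bounds quote no outside result.

\subsubsection{Our techniques: Coupling two copies of the keys}

Let $Z$ be $s$ bits of leakage about uniform keys $X_1,\dots,X_n\in\{0,1\}^\lambda$. Afterwards each key is hashed with its own public seed. The central task is to find a set $I$ of $O(s/\lambda)$ indices such that the hashed keys outside $I$ are jointly close to uniform, even given $Z$ and $X_I$.

The proof in~\cite[Section 6 and Appendix D]{DSWZ} has five stages. It bounds the min-entropy of $X$ given $Z$, imports the decomposition into dense sources, proves a leftover hash lemma for dense sources, reassembles the pieces into mixtures of bit-fixing sources, and finally samples $I$ backwards from those mixtures.

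We instead write down the joint law of $I$, the keys, and a second copy $X'$ of the keys:
\[
\Pr[Z=z,\ X=x,\ X'=x',\ I=T]\;=\;u_z(x)\,u_z(x')\,K^{|T|}\,\mathbf 1[x_T=x'_T].
\]
Here $K=2^{\lambda/4}$, and the weights $u_z$ are chosen to give $(X,Z)$ its correct distribution. What we need can be read off this formula.
\begin{itemize}
\item Given $(Z,I,X_I)$, the two copies are independent and identically distributed. So the uniformity of the hashed keys is governed by how often the copies agree outside $I$.
\item Given $(Z,X,X')$, each coordinate where the copies agree is left out of $I$ independently with probability $1/(1+K)$. So they hardly ever agree outside $I$.
\item Putting an index in $I$ gains a factor $K$, while agreement on it costs a factor $2^{\lambda}$. The leakage can offset only $2^s$ in total, so $I$ is small.
\end{itemize}
No notion of entropy or density is needed. The resulting bound is $|I|\le 2s/\lambda$, in place of $2s/\lambda+4$. Without the additive term, ordinary multi-key security is just the case $s=0$ and needs no separate proof.

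\subsubsection{Our techniques: One identity for both applications}

The applications in~\cite{DSWZ} use two further tools: fingerprinting codes, and an extension of the interactive attack of~\cite{HU,SU} to mechanisms that select their own sample. We carry out both attacks directly. All they require is Laplace's rule of succession: after a coin of uniformly random bias shows $m$ heads in $t$ tosses, the next toss is heads with probability $(m+1)/(t+2)$.

\subsection{Additional related work}

Besides~\cite{DSWZ}, the closest work is that of Guan, Wichs, and Zhandry~\cite{GWZ}. They prove a multi-instance extraction theorem of the same kind for extractors built from Hadamard and Reed--Muller codes, using list decoding. Epasto, Lyu, and Manurangsi~\cite{ELM} prove unconditional space lower bounds for user-level privacy under continual release. Their model and problems differ from those considered here.

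As far as we know the coupling above is new, but its ingredients are not. The weights $u_z$ are a symmetric matrix scaling in the sense of Sinkhorn~\cite{Sinkhorn}, and obtaining scalings by minimization is classical~\cite{MO}. Fang and Huang~\cite{FH} recently used Sinkhorn scaling to couple two set families in an extremal problem. Mossel, Niles-Weed, Sun, and Zadik~\cite{MNSZ} prove the spread lemma by studying the overlap with a conditionally independent copy. Our last step is the collision calculation of the leftover hash lemma~\cite{HILL}, applied block by block as in~\cite{DSWZ}.

Our attacks are streamlined versions of known fingerprinting arguments~\cite{Tardos,BUV}. Scoring against a reference sample is from~\cite{DSSUV}, the uniform prior appears in~\cite{BSU}, and posterior means are used in~\cite{Narayanan}. Retiring users whose score grows too large is from~\cite{SU}.

\subsection{Paper structure}

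Section~\ref{sec:milr} defines the encryption primitive. Sections~\ref{sec:dp} and~\ref{sec:ada} derive the two lower bounds from it. Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:security} proves its security. The coupling is in Section~\ref{sec:coupling}, which can be read together with Lemma~\ref{lem:leak} independently of the applications.

\section{Multi-instance Leakage-resilient Encryption}\label{sec:milr}

\paragraph{Conventions.}
Fix a function $\Gamma$ with $\Omega(\lambda)\le\Gamma(\lambda)\le2^{o(\lambda)}$. {\em Efficient} means non-uniform time $\poly(\Gamma(\lambda))$, and $\negl$ denotes a quantity that is $\Gamma(\lambda)^{-\omega(1)}$. The parameters $n,d,k,s$ are at most $\poly(\Gamma(\lambda))$, and $\lambda$ is sufficiently large. Since an adversary can take its best index $i\in[n]$ as advice, one negligible bound serves for all indices.

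A symmetric-key scheme $(\Enc',\Dec')$ for one-bit messages is {\em $\Gamma$-secure} if efficient adversaries have negligible advantage in distinguishing the oracle $m\mapsto\Enc'(y,m)$ from the oracle $m\mapsto\Enc'(y,0)$, for a random key $y$. As in~\cite[Section 5]{DSWZ}, keys are uniform strings, decryption is always correct, and $\Gamma(\lambda)\le\poly(\Gamma(\lfloor\lambda/10\rfloor))$. The main examples are $\Gamma(\lambda)=\lambda$ and the sub-exponential case $\Gamma(\lambda)=2^{\lambda^\nu}$ with $0<\nu<1$.

\paragraph{The primitive.}
A {\em multi-instance leakage-resilient (MILR) scheme} consists of four polynomial-time algorithms. $\Gen$ samples a key $x\in\{0,1\}^\lambda$, and $\Param$ samples a public parameter $p$. The algorithms $\Enc$ and $\Dec$ satisfy $\Dec(x,p,\Enc(x,p,m))=m$ for $m\in\{0,1\}$, and $\Dec$ outputs a bit on every input. Vectors are encrypted bit by bit.

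Take $n$ independent keys $\vec x$, $n$ independent parameters $\vec p$, and a set $J\subseteq[n]$. On input $(i,m)$, the {\em real} oracle $\Or_1$ returns $\Enc(x_i,p_i,m)$. The {\em ideal} oracle $\Or_0$ does the same, except that it replaces $m$ by $0$ when $i\in J$.

\begin{definition}[\cite{DSWZ}]\label{def:milr}
The scheme is {\em $(\Gamma,\bar\tau)$-secure} if the following hold for all $n$ and $s$.
\begin{enumerate}
\item[(1)] For $J=[n]$, every efficient adversary given $\vec p$ has negligible advantage in distinguishing $\Or_0$ from $\Or_1$.
\item[(2)] Let $z\leftarrow F(\vec x)$, where $F$ is an arbitrary randomized map into $\{0,1\}^s$. There is a randomized function $J$ of $(\vec x,z,\vec p)$, with $|J|\ge n-\bar\tau(\lambda,s)$, such that every efficient adversary given $(z,\vec p)$ has negligible advantage in distinguishing $\Or_0$ from $\Or_1$.
\end{enumerate}
\end{definition}

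The following theorem, which implies~\cite[Theorem 2.3]{DSWZ}, is proved in Sections~\ref{sec:construction} and~\ref{sec:security}.

\begin{theorem}\label{thm:milr}
If a $\Gamma$-secure encryption scheme exists, then so does a $(\Gamma,\bar\tau)$-secure MILR scheme with $\bar\tau(\lambda,s)=2s/\lambda$.
\end{theorem}

\section{Space Lower Bound for Differential Privacy}\label{sec:dp}

In the {\em $(\lambda,d)$-decoded average (DA) problem} of~\cite{DSWZ}, the dataset is a list of MILR keys $x_1,\dots,x_n$. A query is a list $(p_i,c_i)_{i\in[n]}$, where $c_i$ encrypts a vector in $\{0,1\}^d$. An algorithm {\em solves} the problem if, for every dataset and query, with probability at least $9/10$ its output $a\in[0,1]^d$ satisfies
\[
\Big\|a-\frac1n\sum_{i=1}^n\Dec(x_i,p_i,c_i)\Big\|_\infty\le\frac1{10}.
\]
We recall the two sampling algorithms of~\cite{DSWZ}.

\begin{lemma}\label{lem:upper}
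The DA problem can be solved efficiently in space $O(\lambda\log(2d))$. For $0<\eps<1$ and $0<\delta<1/2$, it can be solved efficiently with $(\eps,\delta)$-differential privacy in space $O(\lambda m)$ whenever $n\ge m$, for some $m=O\big(\eps^{-1}\sqrt{d\log(1/\delta)}\,\log(2d)\big)$.
\end{lemma}

\begin{proof}
Store the pairs $(i,x_i)$ for a random set of $m$ indices, or for all indices if $n<m$. This takes at most $2\lambda m$ bits. Answer with the average of their decryptions. If $m$ is at least a large constant times $\log(2d)$, Hoeffding's inequality bounds all $d$ errors by $1/20$ with probability $0.99$.

For fixed indices this average has $\ell_2$-sensitivity at most $\Delta=\sqrt d/m$. Adding independent Gaussian noise of standard deviation $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\eps$ to each coordinate gives $(\eps,\delta)$-privacy~\cite[Theorem A.1]{DR}. With probability $0.99$ the largest noise term is $O(\sigma\sqrt{\log(2d)})$, which is below $1/20$ for the stated $m$. Finally, clip the answer to $[0,1]^d$.
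\end{proof}

\subsection{Preliminaries on computational privacy and random columns}

We use computational privacy~\cite{MPRV} against efficient adversaries in the sense of Section~\ref{sec:milr}, as in the proof in~\cite{DSWZ}.

\begin{definition}
An algorithm $\A$ is {\em $(\eps,\delta)$-computationally differentially private (CDP)} if the following holds for every efficient adversary that chooses neighbors $D_0,D_1$ and a query $q$, and then receives $\A_2(\A_1(D_b),q)$. Its probabilities $\pi_b$ of accepting satisfy $\pi_0\le e^\eps\pi_1+\delta+\negl$.
\end{definition}

A {\em random column} $b=(b_0,\dots,b_n)$ is obtained by drawing $\rho\in[0,1]$ uniformly and then $n+1$ independent Bernoulli$(\rho)$ bits. Equivalently, the number of ones is uniform in $\{0,\dots,n+1\}$ and their positions are uniform, so columns can be sampled efficiently up to negligible error. The bit $b_0$ is a reference bit that belongs to no user. For $T\subseteq[n]$, put
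\[
\bar b=\frac1n\sum_{i=1}^nb_i,\qquad r_T(b)=(2b_0-1)-\sum_{i\in T}(b_i-b_0).
\]

\begin{lemma}\label{lem:column}
For a random column $b$, every $i\in[n]$, and every $T\subseteq[n]$:
\begin{enumerate}
\item[(a)] $\E[\,\bar b\,(2b_0-1)]=1/6$;
\item[(b)] $\E[\,b_i-b_0\mid b_{[n]\setminus\{i\}}]=0$;
\item[(c)] $\E[\,r_T(b)\mid b_T]=0$ and $|r_T(b)|\le|T|+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is $\int_0^1\rho(2\rho-1)\,d\rho=1/6$, and (b) holds by symmetry. For (c), let $m=\sum_{i\in T}b_i$. Then $r_T(b)=(|T|+2)b_0-(m+1)$, and
\[
\E[b_0\mid b_T]=\frac{\int_0^1\rho^{m+1}(1-\rho)^{|T|-m}\,d\rho}{\int_0^1\rho^{m}(1-\rho)^{|T|-m}\,d\rho}=\frac{m+1}{|T|+2}.\qedhere
\]
\end{proof}

We use Chebyshev's inequality in the following form. Suppose that each of $m$ terms has mean zero given the earlier ones, and variance at most $B^2$. Then their sum exceeds $cB\sqrt m$ in absolute value with probability at most $1/c^2$.

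\subsection{The lower bound for the DA problem}

\begin{theorem}\label{thm:dp}
Fix a $(\Gamma,\bar\tau)$-secure MILR scheme. Let $n\ge2$, let $\eps$ be a constant, and let $\delta\le1/(2n)$. If an efficient $(\eps,\delta)$-CDP algorithm solves the $(\lambda,d)$-DA problem with $n$ samples and space $s$, then $\bar\tau(\lambda,s)=\Omega\big(\sqrt{d/\log n}\big)$.
\end{theorem}

\begin{proof}
Apply Definition~\ref{def:milr}(2) with $F=\A_1$. Put $I=[n]\setminus J$ and $t=\lfloor\bar\tau(\lambda,s)\rfloor$, so that $|I|\le t$. We have $t\ge1$: otherwise encryptions of all ones would be indistinguishable from encryptions of all zeros, whereas an accurate algorithm tells them apart.

Sample keys $\vec x$, parameters $\vec p$, and a matrix $w$ consisting of $d$ independent random columns $w_{\cdot1},\dots,w_{\cdot d}$, with rows $w_0,\dots,w_n$. Run $\A$ on the dataset $\vec x$ and the query given by $c_i=\Enc(x_i,p_i,w_i)$, $i\in[n]$. For its answer $a$, define
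\[
C=\sum_{j=1}^da_j(2w_{0j}-1),\qquad S_i=\sum_{j=1}^da_j(w_{ij}-w_{0j}),\qquad h=\Big\lceil\sqrt{2d(\eps+\ln(10n))}\,\Big\rceil .
\]
Let $\Good$ be the event that $C\ge d/15-10\sqrt d$ and $S_i\le h$ for all $i\in[n]$.

\paragraph{Accuracy makes $C$ large.}
By Lemma~\ref{lem:column}(a) and Chebyshev's inequality, $\sum_j\bar w_{\cdot j}(2w_{0j}-1)\ge d/6-10\sqrt d$ with probability at least $0.99$. When $a$ is accurate, $C$ is within $d/10$ of this sum. So $C\ge d/15-10\sqrt d$ with probability at least $0.89$.

\paragraph{Privacy makes every $S_i$ small.}
Fix $i$. Replace $x_i$ by $0^\lambda$ in the dataset, keeping the query unchanged. Now $x_i$ is used only to produce $c_i$, so by Definition~\ref{def:milr}(1) we may next replace $c_i$ by an encryption of zeros. In the resulting experiment, fix the rows indexed by $[n]\setminus\{i\}$ and all randomness other than $w$. Then $a$ is fixed, and by Lemma~\ref{lem:column}(b), $S_i$ is a sum of $d$ independent mean-zero terms in $[-1,1]$. By Hoeffding's inequality it exceeds $h$ with probability at most $e^{-h^2/(2d)}$. The test $S_i>h$ is efficient, so in the original experiment
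\[
\Pr[S_i>h]\le e^\eps e^{-h^2/(2d)}+\delta+\negl\le\frac{0.6}n+\negl .
\]
A union bound gives $\Pr[\Good]\ge0.29-\negl$.

\paragraph{Small space ties $C$ to $t$ of the scores.}
An efficient adversary given $(z,\vec p)$ can sample $w$, obtain the ciphertexts from its oracle, run $\A_2$, and test $\Good$. Hence $\Pr[\Good]\ge0.28$ when the ciphertexts come from the ideal oracle. In that experiment, fix all randomness other than $w$, which determines $I$, and then fix the rows indexed by $I$. This determines $a$. By Lemma~\ref{lem:column}(c),
\[
C-\sum_{i\in I}S_i=\sum_{j=1}^da_j\,r_I(w_{\cdot j})
\]
is a sum of independent mean-zero terms of absolute value at most $t+1$. It is therefore at most $10(t+1)\sqrt d$ with probability at least $0.99$. Some outcome satisfies both this bound and $\Good$, so
\[
d/15-10\sqrt d\le th+10(t+1)\sqrt d .
\]
Since $t\ge1$, we obtain $t\ge d/\big(15(h+30\sqrt d)\big)=\Omega\big(\sqrt{d/\log n}\big)$.
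\end{proof}

Together with Theorem~\ref{thm:milr}, this gives~\cite[Corollary 3.13]{DSWZ}, which is stated there for the smaller range $\delta\le1/(4n(e^\eps+1))$.

\begin{corollary}\label{cor:dp}
If a $\Gamma$-secure encryption scheme exists, then there is an MILR scheme with the following property. For $n\ge2$, constant $\eps$, and $\delta\le1/(2n)$, every efficient $(\eps,\delta)$-CDP algorithm for the $(\lambda,d)$-DA problem with $n$ samples has space $\Omega\big(\lambda\sqrt{d/\log n}\big)$.
\end{corollary}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:upper} and Corollary~\ref{cor:dp} by taking $\Gamma(\lambda)=2^{\lambda^\nu}$ and $\lambda=\lceil(\log_2d)^{1/\nu}\rceil$. Then $\lambda=\polylog(d)$, and efficient means time $\poly(d)$.

\section{Space Lower Bound for Adaptive Data Analysis}\label{sec:ada}

The game of~\cite{DSWZ} is as follows. An adversary $\B$ chooses a distribution $\mathcal D$, and $\A_1$ compresses its description into $s$ bits, which are passed to $\A_2$. In each of $k$ rounds, $\B$ sends a function $q_j$ with values in $\{-1,0,1\}$, and the stateful algorithm $\A_2$ replies with $a_j\in[-1,1]$. The adversary {\em wins} if $|a_j-\E_{y\sim\mathcal D}\,q_j(y)|>1/10$ for some $j$.

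\begin{theorem}\label{thm:ada}
If a $\Gamma$-secure encryption scheme exists, then there is an efficient adversary that wins with probability greater than $2/3$ against every efficient mechanism of space $s\le\lambda\sqrt k/8000$. Its distribution is efficiently sampleable, has a description of $O(\lambda\sqrt k)$ bits, and is supported on strings of $O(\lambda+\log k)$ bits.
\end{theorem}

\begin{proof}
Let $n=\max\{4,\lceil\sqrt k\,\rceil\}$. The adversary samples keys $\vec x$ and parameters $\vec p$ for the scheme of Theorem~\ref{thm:milr}, and takes $\mathcal D$ to be uniform on $\{(i,x_i):i\in[n]\}$. This distribution has the stated properties. To {\em ask} a vector $v\in\{0,1\}^n$, the adversary computes $c_i=\Enc(x_i,p_i,v_i)$ and sends the function $(i,x)\mapsto\Dec(x,p_i,c_i)$, whose mean is $\frac1n\sum_iv_i$.

Whether every answer is within $1/10$ of the corresponding $\frac1n\sum_iv_i$ can be tested efficiently without the keys. By Definition~\ref{def:milr}(2), it suffices to show that this happens with probability at most $1/5$ when the ciphertexts come from the ideal oracle. There, only the entries in $I=[n]\setminus J$ reach the mechanism, and $|I|\le t:=\lfloor2s/\lambda\rfloor\le\sqrt k/4000$.

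If $\sqrt k<4000$, then $I$ is empty. The adversary asks a vector with $\lfloor n/4\rfloor$-fold multiples of ones, namely with $m\lfloor n/4\rfloor$ ones for a uniform $m\in\{0,\dots,4\}$, after setting $n=4$ in this case. The five possible means are $1/4$ apart and the answer is independent of $m$, so it is accurate with probability at most $1/5$. From now on assume $\sqrt k\ge4000$.

\paragraph{The attack.}
Put $h=100\sqrt k$ and start with scores $S_1=\dots=S_n=0$. In round $j$:
\begin{enumerate}
\item Let $L_j=\{i:|S_i|\le h\}$ be the set of {\em live} users, and draw a fresh random column $w_{\cdot j}$.
\item Ask the vector with entries $w_{ij}$ for $i\in L_j$ and $0$ elsewhere, and receive $a_j$.
\item Add $a_j(w_{ij}-w_{0j})$ to $S_i$ for each $i\in L_j$.
\end{enumerate}
A user who is not live keeps the same score forever, so $|S_i|\le h+1$ throughout. Below, $S_i$ denotes the final score, and $C=\sum_ja_j(2w_{0j}-1)$.

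\paragraph{The analysis.}
In the ideal experiment, fix all randomness other than the columns. Then $I$ is fixed, and $a_j$ is determined by the earlier columns and the bits $w_{ij}$ with $i\in I\cap L_j$. Each of the following events has probability at least $0.99$.
\begin{enumerate}
\item[(i)] $\sum_j\bar w_{\cdot j}(2w_{0j}-1)\ge k/6-10\sqrt k$. This follows from Lemma~\ref{lem:column}(a) and Chebyshev's inequality.
\item[(ii)] At most $n/100$ users outside $I$ have $|S_i|>h$. Indeed, for $i\notin I$, Lemma~\ref{lem:column}(b) shows that each increment of $S_i$ has mean zero given the earlier columns. So $\Pr[|S_i|>h]\le10^{-4}$, and Markov's inequality applies to the number of such users.
\item[(iii)] $C\le t(h+1)+10(t+1)\sqrt k$. Indeed, $C-\sum_{i\in I}S_i=\sum_ja_j\,r_{I\cap L_j}(w_{\cdot j})$. By Lemma~\ref{lem:column}(c), each term has mean zero given the earlier columns and absolute value at most $t+1$.
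\end{enumerate}
Suppose that all three events occur and every answer is accurate. By (ii) and $t\le n/100$, at most $n/50$ users are not live in any round, so $|a_j-\bar w_{\cdot j}|\le0.12$ for all $j$. Then (i) gives $C\ge k/25-10\sqrt k$. With (iii), this yields
\[
\frac k{25}\le20\sqrt k+111\,t\sqrt k\le\frac{131}{4000}\,k,
\]
which is false. So all answers are accurate with probability at most $0.03$.
\end{proof}

\section{Construction of the MILR Scheme}\label{sec:construction}

We use the construction of~\cite{DSWZ}, with random matrices as the hash family. Let $\ell=\lfloor\lambda/10\rfloor$, and let $(\Enc',\Dec')$ be the given encryption scheme with $\ell$-bit keys.
\begin{itemize}
\item $\Gen$ outputs a uniform vector $x\in\mathbb F_2^\lambda$.
\item $\Param$ outputs a uniform matrix $g\in\mathbb F_2^{\ell\times\lambda}$.
\item $\Enc(x,g,m)=\Enc'(gx,m)$ and $\Dec(x,g,c)=\Dec'(gx,c)$.
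\end{itemize}
Correctness is inherited from the given scheme. The only property of the matrices that we use is that $\Pr_g[gx=gx']=2^{-\ell}$ whenever $x\ne x'$.

\section{Security Against Bounded Preprocessing}\label{sec:security}

\subsection{The leakage lemma}

We write $\Delta$ for statistical distance, and $x_T$ for the restriction of $x$ to the coordinates in $T$.

\begin{lemma}\label{lem:leak}
Let $n\le2^{\lambda/20}$, let $X$ be uniform on $(\mathbb F_2^\lambda)^n$, and let $Z\in\{0,1\}^s$ be any randomized function of $X$. There is a random set $I\subseteq[n]$, jointly distributed with $(X,Z)$, with the following properties.
\begin{enumerate}
\item[(a)] $\Pr[\,|I|>2s/\lambda\,]\le2^{-\lambda/20}$.
\item[(b)] Let $G=(G_1,\dots,G_n)$ consist of fresh independent uniform matrices in $\mathbb F_2^{\ell\times\lambda}$. Put $W=(Z,I,X_I)$ and $Y=(G_iX_i)_{i\notin I}$, and let $U$ be a fresh uniform string of the same length as $Y$. Then $\Delta\big((W,G,Y),(W,G,U)\big)\le2^{-\lambda/20}$.
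\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:milr}}

Since $n\le\poly(\Gamma(\lambda))=2^{o(\lambda)}$, Lemma~\ref{lem:leak} applies to $Z=F(X)$. Sample $I$ from its conditional law given the keys and the leakage. Set $J=[n]\setminus I$ if $|I|\le2s/\lambda$, and $J=[n]$ otherwise. Then $|J|\ge n-2s/\lambda$ always.

Fix an efficient adversary, and modify both of its experiments in two steps. First, use $[n]\setminus I$ in place of $J$. The adversary's input and both oracles can now be computed from $(W,G,Y)$. Second, use $U$ in place of $Y$. By the lemma, these steps change the advantage by at most $4\cdot2^{-\lambda/20}=\negl$.

Now fix the value of $(W,G)$ that maximizes the advantage. The keys indexed by $[n]\setminus I$ are independent uniform keys of $\Enc'$. Switch them, one at a time, from encrypting the requested message to encrypting $0$. A distinguisher for one switch is an efficient attack on $\Enc'$: it takes $(W,G)$ and the index as advice, and samples the other keys itself. The total advantage is thus at most $n\cdot\negl=\negl$. This proves property (2) of Definition~\ref{def:milr}. Property (1) is the case $s=0$, in which $J=[n]$. \qed

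\subsection{Proof of Lemma~\ref{lem:leak}}\label{sec:coupling}

Put $N=2^\lambda$, $M=2^\ell$, and $K=2^{\lambda/4}$. Let $\mu_z(x)=\Pr[X=x,Z=z]$, and note that $\mu_z(x)\le N^{-n}$. For two vectors of keys, let $A(x,x')=\{i:x_i=x'_i\}$.

\paragraph{The weights.}
For each $z$ there is a function $u_z\ge0$ such that
\begin{equation}\label{eq:scale}
u_z(x)\sum_{x'}(1+K)^{|A(x,x')|}\,u_z(x')=\mu_z(x)\qquad\text{for all }x .
\end{equation}
To see this, set $u_z=0$ outside the support of $\mu_z$. On the support, minimize
\[
\Phi(u)=\frac12\sum_{x,x'}(1+K)^{|A(x,x')|}\,u(x)u(x')-\sum_x\mu_z(x)\ln u(x)
\]
over positive vectors $u$. We have $\Phi(u)\ge\sum_x\big(u(x)^2/2-\mu_z(x)\ln u(x)\big)$, where each summand is bounded below and tends to infinity as $u(x)\to0$ or $u(x)\to\infty$. So the minimum is attained. At a minimizer, the equation $\partial\Phi/\partial u(x)=0$ is~\eqref{eq:scale}.

\paragraph{The coupling.}
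Define $(Z,X,X',I)$ by
\begin{equation}\label{eq:couple}
\Pr[Z=z,\ X=x,\ X'=x',\ I=T]=u_z(x)\,u_z(x')\,K^{|T|}\,\mathbf 1[x_T=x'_T].
\end{equation}
The sum of $K^{|T|}$ over $T\subseteq A(x,x')$ is $(1+K)^{|A(x,x')|}$. So by~\eqref{eq:scale}, this is a probability distribution in which $(X,Z)$ has the prescribed law.

\paragraph{The set $I$ is small.}
Fix $T$ and a possible value $z$. When $\mu_z(x)>0$,
\[
\Pr[I=T\mid X=x,Z=z]
=\frac{K^{|T|}\sum_{x':\,x'_T=x_T}u_z(x')}{\sum_{x'}(1+K)^{|A(x,x')|}u_z(x')}
\le K^{|T|}\cdot\frac{\sum_{x':\,x'_T=x_T}u_z(x')}{\sum_{x'}u_z(x')}.
\]
The average of the last fraction over all $N^n$ vectors $x$ is exactly $N^{-|T|}$. Since $\mu_z(x)\le N^{-n}$, it follows that $\Pr[Z=z,I=T]\le(K/N)^{|T|}$. Summing over $z$ and over the sets $T$ of size $m$ gives
\[
\Pr[\,|I|=m\,]\le2^s\,(nK/N)^m\le2^{s-0.7\lambda m}.
\]
For an integer $m>2s/\lambda$, this is at most $2^{-0.2\lambda m}\le2^{-\lambda/5}$. There are at most $n\le2^{\lambda/20}$ such values of $m$, which proves (a).

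\paragraph{The other hashed keys are uniform.}
Write $A=A(X,X')$ and $Y'=(G_iX'_i)_{i\notin I}$, with $G$ independent of $(Z,X,X',I)$. Once $W=(Z,I,X_I)$ is fixed, \eqref{eq:couple} is proportional to $u_z(x)u_z(x')$ on the pairs that both extend $X_I$. Hence $Y$ and $Y'$ are independent and identically distributed given $(W,G)$.

By Cauchy--Schwarz, a distribution $P$ on $L$ points satisfies $4\Delta(P,\text{uniform})^2\le L\sum_yP(y)^2-1$. Apply this to the law of $Y$ given $(W,G)$, with $L=M^{n-|I|}$, and average using Jensen's inequality:
\[
4\Delta\big((W,G,Y),(W,G,U)\big)^2\le\E\big[M^{n-|I|}\,\mathbf 1[Y=Y']\big]-1=\E\big[M^{|A|-|I|}\big]-1 .
\]
The equality holds because $I\subseteq A$, and each of the $n-|A|$ coordinates where the copies differ collides independently with probability $1/M$.

Finally, given $(Z,X,X')$, formula~\eqref{eq:couple} selects $I\subseteq A$ with probability $K^{|I|}/(1+K)^{|A|}$. By the binomial theorem,
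\[
\E\big[M^{|A|-|I|}\bigm|Z,X,X'\big]=\Big(\frac{K+M}{K+1}\Big)^{|A|}\le\Big(1+\frac MK\Big)^n\le1+2\cdot2^{-\lambda/10},
\]
where we used $nM/K\le2^{-\lambda/10}\le1$. This proves (b). \qed

\end{document}
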